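\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\Test}{\mathrm{Test}}

\title{\bf Optimal Learning of Linearized Models under Nonlinearity\\ of Unknown Size and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearization of a noisy nonlinear system can be identified from $N$ one-step experiments. Existing guarantees for this problem decay no faster than $N^{-1/4}$, and optimizing them requires knowing the size of the nonlinearity. We give a sequential algorithm that needs no knowledge of its size or smoothness. With one choice of parameters, the error is $o(N^{-1/4})$ for every twice continuously differentiable system, $O(\log N/\sqrt N)$ for analytic systems, and $O(1/\sqrt N)$ for polynomial systems. Our finite sample bound has a matching converse, which determines the cost of the missing knowledge. With $n$ states, $p$ inputs and fixed confidence, covering $J$ dyadic excitation scales multiplies the required number of experiments by a factor of order $1+J\sqrt n/(n+p)$. The factor is therefore bounded for large systems. In contrast, every deterministic design fixed in advance pays a factor of order $J$ when $p\le n$.
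\end{abstract}

\section{Introduction}

Controllers for nonlinear plants are often designed from a linearization at an operating point. If the plant is unknown, the linearization has to be estimated from noisy experiments. Finite sample theory is well developed for plants that are exactly linear \cite{dean,simchowitz} or have a known parametric form \cite{mania}. Without such structure, the size of the excitation becomes critical: small experiments are swamped by noise, and large ones are biased by the nonlinearity.

The closest work is that of Xin, Chiu and Sundaram \cite{xin}. For a system with $n$ states and $p$ inputs, let $d=n+p$. They restart the system at distance $q$ from the origin along the $d$ coordinate axes and apply least squares. Without regularization, their Theorem~1 bounds the spectral norm error, with probability $1-\delta$, by
\begin{equation}\label{old}
\frac{5\sigma}{q}\sqrt{\frac{d}{N}\Big(\log\frac{9^n}{\delta}+(d+1)\log\Big(1+\frac{4d}{q^2}\Big)\Big)}+\sqrt{2nd}\,\beta q .
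\end{equation}
Here $\sigma$ is the noise level and $\beta$ measures the Taylor remainder. The sequel \cite{xin2} allows constraints on the initial conditions and obtains the rate $O(N^{-1/4})$. These results have two limitations. The best $q$ depends on $\beta$, which is a property of the unknown system. Moreover, the rate does not improve when the system is smoother.

Related questions arise in gradient-free optimization. When the smoothness order $s$ is known, higher order differences estimate a gradient at the rate $N^{-(s-1)/(2s)}$ \cite{fabian,polyak}, and the dimension dependence of the associated optimization problem has recently been settled \cite{akhavan,zhang}. The step of a given difference scheme can be calibrated from pilot samples \cite{li}. For a fixed dataset, Lepski's method \cite{lepski} adapts to unknown smoothness by comparing estimates across scales. In our problem, every scale that is examined also consumes experiments. A similar effect limits adaptation in bandit problems \cite{locatelli,hadiji}. To our knowledge, its cost has not been determined for the estimation of a Jacobian matrix.

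This paper makes three contributions.
\begin{itemize}
\item Under the system and noise assumptions of \cite{xin}, we give an algorithm that selects the excitation scale from data, and we prove a finite sample error bound (Theorem~\ref{upper}). The bound removes the factor $\log(1+4d/q^2)$ from \eqref{old} and automatically exploits additional smoothness. It improves on the rate $N^{-1/4}$ for every fixed system covered by \cite{xin} (Corollary~\ref{rates}).
\item We prove a converse (Theorem~\ref{lower}). For any competing algorithm, one setting of our algorithm's weights matches it up to constants simultaneously over the sizes and smoothness orders in the range covered. The constants do not depend on the dimensions, the sample size or the confidence level.
\item We deduce the exact order of the cost of not knowing $\beta$, and show that fixed designs, such as the one in \cite{xin}, cannot attain it in high dimension (Corollary~\ref{price}).
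\end{itemize}

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:alg} describes the problem and the algorithm. The results are proved in Section~\ref{sec:ana} and applied to the examples of \cite{xin} in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\e_k$ for the $k$-th coordinate vector, and $\one$ for an all-ones vector. The submatrix of $Y$ with columns in $S$ is $Y_S$. The indicator of a condition is $\mathbb I\{\cdot\}$. The symbol $C$ denotes an absolute constant and $C_s$ a constant depending only on $s$; both may change from line to line. A random vector $w$ is $\sigma^2$ sub-Gaussian if $\E e^{v'w}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Throughout, $n,p\ge1$, $\delta\in(0,1/8]$, and
\[
d=n+p,\qquad L=\log(1/\delta),\qquad \kappa=\sqrt{nL}+L .
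\]

\section{Problem Formulation and System Identification Algorithm}\label{sec:alg}

As in \cite{xin}, the system is $x_{k+1}=f(z_k)+w_k$, where $z_k\in\R^d$ stacks the state and the input, and $f:\R^d\to\R^n$ is twice continuously differentiable. Its expansion at the origin is
\[
f(z)=o+Gz+r(z),\qquad o=f(0),\qquad G=[A\ \ B],
\]
and the target is $\Theta=[A\ \ B\ \ o]$. In experiment $t$, the learner chooses a point $z^t$ and observes $x^t=f(z^t)+w^t$. The choice may depend on earlier observations and on independent internal randomness. The vectors $w^t$ are independent and $\sigma^2$ sub-Gaussian, and $\sigma>0$ is known. At most $N$ experiments are allowed.

The user fixes a radius $c\in(0,\sqrt d]$, and our algorithm only uses points with $\|z\|_1\le c$. The following classes appear in the analysis but are not inputs to the algorithm.

\begin{definition}
For $s\ge2$ and $\beta>0$, we write $f\in\F(s,\beta)$ if, for each component $r_i$ of $r$, there is a polynomial $P_i$ of degree less than $s$, with no constant or linear terms, such that
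\[
|r_i(z)-P_i(z)|\le\beta\|z\|_1^s\quad\text{and}\quad |r_i(z)|\le\beta c^s\qquad\text{whenever }\|z\|_1\le c.
\]
\end{definition}

\begin{remark}
Membership in $\F(2,\beta)$ is exactly Assumption~1 of \cite{xin}. By Taylor's theorem, it holds for some $\beta$ for every system considered here. More generally, if $s$ is an integer and $f$ has $s$ continuous derivatives, then $f\in\F(s,\beta)$ for some $\beta$.
\end{remark}

The algorithm has a number of scales $J\ge1$, a maximal degree $M\ge1$, and weights $\alpha_1,\dots,\alpha_J$ that divide the search effort among the scales. The weights are \emph{admissible} if they are positive, sum to at most one, and satisfy $\alpha_{j+1}\le2\alpha_j$. Uniform weights are admissible. Any probability vector $\tilde\alpha$ also yields admissible weights with $\alpha_j\ge\tilde\alpha_j/3$, namely
\begin{equation}\label{smooth}
\alpha_j=\frac13\sum_{i=1}^J2^{-|i-j|}\tilde\alpha_i .
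\end{equation}
For $0\le j\le J$, define
\begin{equation}\label{levels}
q_j=2^{-j}c,\qquad
\eps_j=\frac{\sigma}{q_j}\sqrt{\frac{d(d+L)}{N}},\qquad
\tau_j=\frac{\sigma}{q_j}\sqrt{\frac{d\kappa}{\alpha_jN}},
\end{equation}
with the convention $\tau_0=0$.

\paragraph{A difference rule for all smoothness orders.}
Fix once and for all an infinitely differentiable, odd, $2\pi$-periodic function $\phi$ with $\phi(\omega)=\omega$ on $[-\pi/2,\pi/2]$. Write $\phi(\omega)=\sum_{i\ge1}a_i\sin(i\omega)$. The coefficients decay faster than any power of $i$, so
\[
\mu_s=\frac2\pi\sum_{i\ge1}|a_i|\Big(\frac{\pi i}{2}\Big)^s<\infty\qquad\text{for all }s\ge0 .
\]
Let $m_j=\min\{2^j,M\}$. For a function $F$ on $[-c,c]$, set
\begin{equation}\label{rule}
D_jF=\frac1{\pi q_j}\sum_{i\ge1}a_i\big(F(t_{j,i})-F(-t_{j,i})\big),\qquad
t_{j,i}=m_jq_j\sin\frac{\pi i}{2m_j}.
\end{equation}
The nodes satisfy $|t_{j,i}|\le\min\{c,\pi iq_j/2\}$, and the points $\pm t_{j,i}$ take at most $2M$ nonzero values. Collecting equal nodes gives a finite sum $D_jF=q_j^{-1}\sum_t\gamma_{j,t}F(t)$ with $\sum_t|\gamma_{j,t}|\le\mu_0$. Let $G_j$ be the matrix whose $k$-th column is $D_j$ applied to $t\mapsto f(t\e_k)$.

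The routine $\Probe(j,k,T)$ estimates this column. For each node $t$ with $\gamma_{j,t}\ne0$, it runs $\lceil T|\gamma_{j,t}|/\mu_0\rceil$ new experiments at $t\e_k$ and averages the observations. It then substitutes these averages for $f(t\e_k)$ in the finite sum.

\paragraph{Selecting the scale.}
Algorithm~\ref{alg:test} checks whether $G_j$ and $G_{j-1}$ are close. It uses
\[
h=\min\{d,\lceil L\rceil\},\qquad \ell(i)=\lceil\log_2(d/i)\rceil,\qquad
\theta_{j,\ell}=\frac{\eps_j^2+K2^\ell(\ell+1)^3\tau_j^2}{d},
\]
where $K=10^6\mu_0^2$. Algorithm~\ref{alg:main} moves from fine to coarse scales for as long as these tests allow, and then estimates $\Theta$ at the scale it has reached.

\begin{algorithm}[ht]
\caption{$\Test(j)$, for $1\le j\le J$}\label{alg:test}
\begin{algorithmic}[1]
\For{$\ell=0,\dots,\ell(h)$}
\State Draw a uniformly random set $I_\ell\subseteq\{1,\dots,d\}$ of size $\min\{d,8h2^\ell\}$.
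\State Set $T_\ell=\alpha_jN/\big(1600\,h2^\ell(\ell+1)^2\big)$.
\State Form the matrix $Y$ with columns $\Probe(j,k,T_\ell)-\Probe(j-1,k,T_\ell)$, $k\in I_\ell$.
\State Repeat the previous step with new experiments to form $\tilde Y$.
\State For each $S\subseteq I_\ell$ with $|S|=h$, compute $Q_{\ell,S}=\max_{\|v\|=1}v'Y_S'\tilde Y_Sv$.
\EndFor
\State Return \emph{pass} if $Q_{\ell,S}\le3h\theta_{j,\ell}$ for all $\ell$ and $S$, and \emph{fail} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{System Identification with Scale Selection}\label{alg:main}
\begin{algorithmic}[1]
\State Set $j=J$ and $\mathrm{score}=0$.
\While{$j\ge1$ and one more call of $\Test(j)$ keeps the experiment count at most $N/2$}
\State Run $\Test(j)$. Add $1$ to the score if it passes, and subtract $1$ if it fails.
\State If $\mathrm{score}=1$, set $j\leftarrow j-1$ and $\mathrm{score}\leftarrow0$.
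\EndWhile
\State Set $\hat\jmath=j$. Let $\hat G$ have columns $\Probe(\hat\jmath,k,N/(8d))$, $k=1,\dots,d$.
\State Let $\hat o$ be the average of $\lfloor N/4\rfloor$ observations at $z=0$. Return $\hat\Theta=[\hat G\ \ \hat o]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The search is inexpensive because it never estimates a whole matrix accurately. If the discrepancy between two scales is spread over many columns, a few random columns reveal it. If it is concentrated on a few columns, these columns are large, and rough measurements of many columns reveal it.

Several ingredients are borrowed. Rule \eqref{rule} is a smoothed variant of Riesz's formula for the derivative of a trigonometric polynomial \cite{riesz}. Comparing scales is Lepski's idea \cite{lepski}. The division of effort over levels $\ell$ is Levin's work investment strategy \cite{goldreich}. The $\sqrt n$ cost of detecting a vector in $\R^n$ is classical \cite{ingster}, and $Q_{\ell,S}$ is a two-sample version of the sparse eigenvalue statistic of \cite{berthet}. Score and budget rules that avoid union bounds appear in \cite{feige,assadi}.
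\end{remark}

\section{Theoretical Analysis}\label{sec:ana}

We analyze the difference rule, the test and the search in Section~\ref{sec:int}, and prove the main results in Section~\ref{sec:main}. We use the following standard facts.
\begin{itemize}
\item \emph{Nets} \cite[Ch.~4]{vershynin}. The unit sphere of $\R^m$ has a $1/4$-net with at most $9^m$ points. The norm of a matrix $E$ is at most twice the maximum of $u'Ev$ over two such nets. For symmetric $E$, it is at most twice the maximum of $|v'Ev|$ over one net.
\item \emph{Sampling} \cite{hoeffding}. A hypergeometric variable $X$ with mean $m$ satisfies $P(X\le(1-a)m)\le e^{-a^2m/2}$ for $a\in(0,1)$.
\item \emph{Divergence} \cite[Ch.~2]{tsybakov}. For any event $\mathcal A$,
\begin{equation}\label{kl}
\KL(P\|Q)\ge\max\Big\{2\big(P(\mathcal A)-Q(\mathcal A)\big)^2,\ P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2\Big\}.
\end{equation}
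\end{itemize}
Every subroutine uses new experiments. The probability bounds for a subroutine therefore hold conditionally on everything that precedes its call.

\subsection{Intermediate results}\label{sec:int}

Define
\[
b_j=\sqrt d\max_{j\le i\le J}\ \max_{1\le k\le d}\|(G_i-G)\e_k\|,\qquad
\bar b_j=\bar b_j(s,\beta)=\sqrt{nd}\,\beta q_j^{s-1}.
\]
Note that $\|G_i-G\|\le b_j$ for $i\ge j$. The first lemma controls the bias and the noise of the difference rule.

\begin{lemma}\label{lem:rule}
\begin{enumerate}
\item[(a)] $D_jF=F'(0)$ for every polynomial $F$ of degree at most $m_j$, where $F'$ denotes the derivative.
\item[(b)] If $f\in\F(s,\beta)$ and $s\le M+1$, then $b_j\le C_s\bar b_j$ for all $j$.
\item[(c)] $\Probe(j,k,T)$ uses at most $T+2M$ experiments. It returns $G_j\e_k$ plus a $\mu_0^2\sigma^2/(q_j^2T)$ sub-Gaussian vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $m=m_j$. Every trigonometric polynomial $g$ of degree at most $m$ satisfies
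\[
g'(0)=\frac m\pi\sum_{i\ge1}a_i\Big(g\Big(\frac{\pi i}{2m}\Big)-g\Big(-\frac{\pi i}{2m}\Big)\Big).
\]
Indeed, both sides vanish for $\cos(k\omega)$. For $\sin(k\omega)$ with $k\le m$, the right side is $(2m/\pi)\phi(\pi k/(2m))=k$. Now take $g(\omega)=F(mq_j\sin\omega)$, for which $g'(0)=mq_jF'(0)$.

(b) By (a), each entry of $G_j-G$ equals $D_jF$, where $F$ is a component of $t\mapsto r(t\e_k)$. Let $P$ be the restriction to this axis of the corresponding polynomial in the definition of $\F(s,\beta)$. Then $P'(0)=0$ and $\deg P\le M$. If $m_j\ge\deg P$, then (a) and $|t_{j,i}|\le\pi iq_j/2$ give
\[
|D_jF|=|D_j(F-P)|\le\mu_s\beta q_j^{s-1}.
\]
Otherwise $m_j=2^j<s$, so $c<sq_j$ and $|D_jF|\le\mu_0\beta c^s/q_j\le\mu_0s^s\beta q_j^{s-1}$. Each column has $n$ entries and $q_j$ decreases with $j$, which proves (b).

(c) Rounding adds at most one experiment per node. By independence, the sub-Gaussian parameter is at most $q_j^{-2}\sum_t\gamma_{j,t}^2\sigma^2\mu_0/(T|\gamma_{j,t}|)\le\mu_0^2\sigma^2/(q_j^2T)$.
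\end{proof}

The next lemma concerns the test statistic. Using two independent copies is what makes its fluctuation of order $\sqrt n$, even though the noise covariance is unknown.

\begin{lemma}\label{lem:gram}
Let $\Delta\in\R^{n\times h}$ be fixed. Let the $2h$ columns of $\Xi,\tilde\Xi\in\R^{n\times h}$ be independent and $\nu^2$ sub-Gaussian. Set $Q=\max_{\|v\|=1}v'(\Delta+\Xi)'(\Delta+\tilde\Xi)v$. For $H>0$, with probability at least $1-4\cdot9^he^{-H}$,
\[
\big|Q-\|\Delta\|^2\big|\le\tfrac12\|\Delta\|^2+16\nu^2(\sqrt{nH}+H).
\]
\end{lemma}

\begin{proof}
Let $E$ be the symmetric part of $(\Delta+\Xi)'(\Delta+\tilde\Xi)-\Delta'\Delta$, so that $|Q-\|\Delta\|^2|\le\|E\|$. Fix a unit vector $v$. The vectors $\xi=\Xi v$ and $\tilde\xi=\tilde\Xi v$ are independent and $\nu^2$ sub-Gaussian, and
\[
v'Ev=(\Delta v)'(\xi+\tilde\xi)+\xi'\tilde\xi .
\]
With probability at least $1-2e^{-H}$, the first term has magnitude at most $2\nu\|\Delta\|\sqrt H\le\frac14\|\Delta\|^2+4\nu^2H$.

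For the second term, let $g\sim\mathcal N(0,I_n)$ be independent of $\xi$. For $|\lambda|\nu^2\le1/2$,
\[
\E e^{\lambda\xi'\tilde\xi}\le\E e^{\lambda^2\nu^2\|\xi\|^2/2}=\E e^{\lambda\nu g'\xi}
\le\E e^{\lambda^2\nu^4\|g\|^2/2}=(1-\lambda^2\nu^4)^{-n/2}\le e^{n\lambda^2\nu^4}.
\]
Take $|\lambda|=\nu^{-2}\min\{\sqrt{H/n},1/2\}$. Chernoff's bound gives $|\xi'\tilde\xi|\le2H/|\lambda|\le4\nu^2(\sqrt{nH}+H)$ with probability at least $1-2e^{-H}$. A union bound over a $1/4$-net finishes the proof.
\end{proof}

For $1\le j\le J$, let $\Delta_j=G_j-G_{j-1}$ and $V_j=\max_k\|\Delta_j\e_k\|$. Then
\begin{equation}\label{Vb}
\sqrt d\,V_j\le2b_{j-1}.
\end{equation}
Call the index $j$ \emph{quiet} if $\sqrt d\,V_j\le\eps_j$. Call it \emph{safe} if
\begin{equation}\label{safe}
\|\Delta_j\|\le4\eps_j+16\sqrt K\,\tau_j\log^2(ey)+\sqrt{d/y}\;V_j\,\mathbb I\{y\le d\}\qquad\text{for all }y\ge1 .
\end{equation}
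Both properties are deterministic. The freedom to choose $y$ will let us avoid a logarithmic loss in the dimension.

\begin{lemma}\label{lem:test}
$\Test(j)$ uses a deterministic number of experiments, which is at most $\alpha_jN/25+256dM$. If $j$ is quiet, the test fails with probability at most $\delta^2$. If $j$ is not safe, it passes with probability at most $\delta^2$.
\end{lemma}

\begin{proof}
Level $\ell$ uses at most $4|I_\ell|(T_\ell+2M)$ experiments. The count follows from $\sum_\ell(\ell+1)^{-2}\le2$ and $\sum_\ell|I_\ell|\le16h2^{\ell(h)}\le32d$. We now drop the subscript $j$.

\emph{Concentration.} Condition on the sets $I_\ell$. Apply Lemma~\ref{lem:gram} at level $\ell$ with $\nu^2=2\mu_0^2\sigma^2/(q^2T_\ell)$ and $H=12L(\ell+1)$. Then
\[
16\nu^2(\sqrt{nH}+H)\le192(\ell+1)\kappa\nu^2=614400\,\mu_0^2\,\frac hd\,2^\ell(\ell+1)^3\tau^2\le h\theta_\ell .
\]
There are at most $(8e2^\ell)^h$ sets $S$ at this level. Since $L\ge\log8$ and $h\le3L/2$, the total failure probability at this level is at most $4(72e2^\ell)^he^{-H}\le\delta^{3+\ell}$. Hence, with probability at least $1-2\delta^3$,
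\begin{equation}\label{conc}
\big|Q_{\ell,S}-\|\Delta_S\|^2\big|\le\tfrac12\|\Delta_S\|^2+h\theta_\ell\qquad\text{for all tested }\ell,S.
\end{equation}

\emph{Quiet indices.} Here $\|\Delta_S\|^2\le hV^2\le h\theta_\ell$, so the test passes on the event \eqref{conc}.

\emph{Indices that are not safe.} Choose a unit vector $g$ with $\|\Delta'g\|=\|\Delta\|$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the numbers $(g'\Delta\e_k)^2$ in decreasing order. They sum to $\|\Delta\|^2$. We claim that at least one of the following holds:
\[
\text{(i)}\ \ \lambda_i>8\theta_{\ell(i)}\text{ for some }i\ge h;\qquad\qquad
\text{(ii)}\ \ \lambda_1+\dots+\lambda_h>8h\theta_{\ell(h)}.
\]
Suppose that neither holds, and fix $y\ge1$. For $i>d/y$ we have $2^{\ell(i)}\le2d/i$ and $\ell(i)+1\le2\log(ey)$, so
\[
8\theta_{\ell(i)}\le8\eps^2/d+128K\tau^2\log^3(ey)/i .
\]
Split $\sum_i\lambda_i$ into three parts.
\begin{itemize}
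\item The indices $i\le d/y$ contribute at most $(d/y)V^2\,\mathbb I\{y\le d\}$.
\item The indices $i>d/y$ with $i\ge h$ contribute at most $8\eps^2+128K\tau^2\log^4(ey)$, because (i) fails and $\sum_{d/y<i\le d}1/i\le\log(ey)$.
\item If any indices remain, then $h>d/y$. They contribute at most $8\eps^2+128K\tau^2\log^3(ey)$, because (ii) fails.
\end{itemize}
Adding the parts and taking square roots gives \eqref{safe}, a contradiction. This proves the claim.

In case (ii), $I_{\ell(h)}$ contains every column. Thus a tested set satisfies $\|\Delta_S\|^2>8h\theta_\ell$ with $\ell=\ell(h)$.

In case (i), put $\ell=\ell(i)\le\ell(h)$. Let $X$ be the number of columns in $I_\ell$ among those corresponding to $\lambda_1,\dots,\lambda_i$. If $|I_\ell|=d$, then $X=i\ge h$. Otherwise $h=\lceil L\rceil$, and $X$ is hypergeometric with mean $8h2^\ell i/d\ge8h$, so $P(X<h)\le e^{-3h}\le\delta^3$. When $X\ge h$, a tested set again satisfies $\|\Delta_S\|^2>8h\theta_\ell$.

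For such a set, \eqref{conc} gives $Q_{\ell,S}>3h\theta_\ell$. The test therefore passes with probability at most $3\delta^3\le\delta^2$.
\end{proof}

We can now describe where the search stops.

\begin{lemma}\label{lem:search}
Let $N\ge6400\,dJM$. Let $j_0$ be the largest index that is not quiet, with $j_0=0$ if all indices are quiet. With probability at least $1-\delta/2$, we have $\hat\jmath\le j_0$ and every index greater than $\hat\jmath$ is safe.
\end{lemma}

\begin{proof}
Consider the search without its budget limit. The actual search is an initial segment of it.

If some index is not safe, consider the largest one. By Lemma~\ref{lem:test}, each test at this index multiplies $(2\delta^2)^{-\mathrm{score}}$ by a factor with conditional mean at most $\frac12+2\delta^2\le1$. By the maximal inequality for nonnegative supermartingales, the score ever reaches $1$ with probability at most $2\delta^2\le\delta/4$. Outside this event, all indices greater than $\hat\jmath$ are safe.

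For $j>j_0$, let $R_j$ be the number of tests made at index $j$. If $R_j>m$, then at least half of the first $m$ tests failed. Hence $P(R_j>m)\le2^m(\delta^2)^{m/2}=(2\delta)^m$, and
\[
\E e^{LR_j/2}\le\sum_{m\ge0}\delta^{-(m+1)/2}(2\delta)^m\le4\delta^{-1/2}.
\]
The numbers $\omega_j=(\alpha_j+1/J)/2$ sum to at most one. By convexity, $R=\sum_{j>j_0}\omega_jR_j$ also satisfies $\E e^{LR/2}\le4\delta^{-1/2}$. Thus $P(R>6)\le4\delta^{5/2}\le\delta/4$.

By Lemma~\ref{lem:test} and the condition on $N$, one test at index $j$ costs at most $2\omega_jN/25$ experiments. When $R\le6$, the search reaches $j_0$ after at most $12N/25<N/2$ experiments, so $\hat\jmath\le j_0$.
\end{proof}

The last lemma is a standard hypercube argument, which we need for the converse.

\begin{lemma}\label{lem:cube}
Let the noise be $\mathcal N(0,\sigma^2I_n)$, and let $\eta,q>0$. For $v\in\{\pm1\}^d$, let $f_v$ have Jacobian $(\eta/q)\one v'$ at the origin and components bounded in magnitude by $\eta$ on $\R^d$. Suppose that an algorithm has error at most $\eta\sqrt{nd}/(4q)$ with probability at least $7/8$ on every $f_v$. Then $\eta^2\ge\sigma^2d/(8nN)$.
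\end{lemma}

\begin{proof}
Draw $v$ uniformly. Let $P$ be the joint law of $v$ and the run of the algorithm on $f_v$. Let $Q$ be the joint law when the run is on $f=0$ instead. The chain rule gives $\KL(P\|Q)\le Nn\eta^2/(2\sigma^2)$.

Let $\mathcal A$ be the event that the signs of $\hat G'\one$ differ from $v$ in at most $d/16$ places. The assumed accuracy implies $\|\hat G'\one/n-(\eta/q)v\|\le(\eta/q)\sqrt d/4$, so $P(\mathcal A)\ge7/8$. Under $Q$, the number of wrong signs is binomial with parameters $d$ and $1/2$, so $Q(\mathcal A)\le e^{-d/3}$ by Hoeffding's inequality. Using the first bound in \eqref{kl} for $2\le d\le4$ and the second for $d>4$, we obtain $\KL(P\|Q)\ge d/16$.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{upper}
Let the weights be admissible and let $N\ge6400\,dJM$. Algorithm~\ref{alg:main} uses at most $N$ experiments. For every $f$, with probability at least $1-\delta$,
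\begin{equation}\label{oracle}
\|\hat\Theta-\Theta\|\le C\min_{0\le j\le J}\big\{b_j+\eps_j+\tau_j\log^2(2ed)\big\}.
\end{equation}
On the same event, for all $s\in[2,M+1]$ and $\beta$ such that $f\in\F(s,\beta)$,
\begin{equation}\label{main}
\|\hat\Theta-\Theta\|\le C_s\min_{0\le j\le J}\Bigg\{
\underbrace{\sqrt{nd}\,\beta q_j^{s-1}}_{\text{nonlinearity, }\bar b_j}
+\underbrace{\frac{\sigma}{q_j}\sqrt{\frac{d(d+L)}N}}_{\text{noise, }\eps_j}
+\underbrace{\frac{\sigma}{q_j}\sqrt{\frac{d(\sqrt{nL}+L)}{\alpha_jN}}}_{\text{scale selection, }\tau_j}\Bigg\},
\end{equation}
where the last term is absent for $j=0$.
\end{theorem}

\begin{proof}
The number of experiments is at most $N/2+(N/8+2dM)+N/4\le N$.

Condition on the search. By Lemma~\ref{lem:rule}(c), the columns of $\Xi=\hat G-G_{\hat\jmath}$ are independent and $\nu^2$ sub-Gaussian with $\nu^2=8d\mu_0^2\sigma^2/(q_{\hat\jmath}^2N)$. Thus $u'\Xi v$ is $\nu^2$ sub-Gaussian for all unit vectors $u,v$. A union bound over two nets shows that, with probability at least $1-\delta/4$,
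\[
\|\Xi\|\le2\nu\sqrt{2\big((n+d)\log9+\log(4/\delta)\big)}\le C\eps_{\hat\jmath}.
\]
Likewise, with probability at least $1-\delta/4$, we have $\|\hat o-o\|\le C\sigma\sqrt{(n+L)/N}\le C\eps_{\hat\jmath}$, where we used $q_{\hat\jmath}\le\sqrt d$. From now on, we work on these two events and the event of Lemma~\ref{lem:search}. Then
\begin{equation}\label{split}
\|\hat\Theta-\Theta\|\le\|G_{\hat\jmath}-G\|+C\eps_{\hat\jmath}.
\end{equation}
Fix $j\in\{0,\dots,J\}$.

\emph{Case $\hat\jmath\ge j$.} We have $\|G_{\hat\jmath}-G\|\le b_j$. If $\hat\jmath>j$, then $j_0\ge\hat\jmath>j$ and $j_0$ is not quiet. By \eqref{Vb},
\[
\eps_{\hat\jmath}\le\eps_{j_0}<\sqrt d\,V_{j_0}\le2b_j .
\]
Whether or not $\hat\jmath=j$, the right side of \eqref{split} is therefore at most $C(b_j+\eps_j)$. With Lemma~\ref{lem:rule}(b), this gives both bounds for this $j$.

\emph{Case $\hat\jmath<j$.} Now $\eps_{\hat\jmath}\le\eps_j$, and
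\[
\|G_{\hat\jmath}-G\|\le b_j+\sum_{i=\hat\jmath+1}^j\|\Delta_i\|,
\]
where every index in the sum is safe. Also $\eps_i=2^{i-j}\eps_j$, and admissibility gives $\tau_i\le2^{(i-j)/2}\tau_j$. Applying \eqref{safe} with $y=2d$ and summing the geometric series proves \eqref{oracle}.

For \eqref{main}, put $k=j-i+1$. By \eqref{Vb} and Lemma~\ref{lem:rule}(b), $\sqrt d\,V_i\le C_s2^{(s-1)k}\bar b_j$. Applying \eqref{safe} with $y=4^{sk}$ gives
\[
\|\Delta_i\|\le C_s\big(2^{-k}\eps_j+k^22^{-k/2}\tau_j+2^{-k}\bar b_j\big).
\]
Summing over $k\ge1$ completes the proof.
\end{proof}

We turn to the converse. An algorithm has \emph{accuracy $\rho$ on a class} if $P(\|\hat\Theta-\Theta\|\le\rho)\ge1-\delta$ for every system in the class. It has a \emph{fixed design} if $z^1,\dots,z^N$ are deterministic. The estimator is arbitrary in both cases.

\begin{theorem}\label{lower}
Let the noise be $\mathcal N(0,\sigma^2I_n)$, and fix $c$, $J$ and $\delta$. Consider any algorithm that makes at most $N$ experiments, chosen sequentially anywhere in $\R^d$. There are admissible weights, not depending on $(s,\beta)$, with the following property. For all $s\ge2$ and $\beta>0$, if the algorithm has accuracy $\rho>0$ on $\F(s,\beta)$, then
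\begin{equation}\label{conv}
\rho\ge\frac{1}{C2^s}\min\{\bar b_j,\ \eps_j+\tau_j\}\qquad\text{for }j=1,\dots,J.
\end{equation}
In particular, if $\bar b_0\ge\eps_0$ and $\bar b_J\le\eps_J$, then
\begin{equation}\label{conv2}
\rho\ge\frac{1}{C4^s}\min_{0\le j\le J}\{\bar b_j+\eps_j+\tau_j\}.
\end{equation}
For a fixed design, these bounds hold with $\kappa$ replaced by $\kappa+\sqrt{nd}$ in \eqref{levels}.
\end{theorem}

The two conditions preceding \eqref{conv2} say that the scale balancing noise against nonlinearity lies in $[q_J,c]$. The hard systems below are linear maps multiplied by a cutoff, a device also used in \cite{zhang}.

\begin{proof}
\emph{The weights.} Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ for $\|z\|_1\le1/2$ and $0$ for $\|z\|_1\ge1$. Let $\psi_j(z)=\chi(z/q_j)z/q_j$. Then $\|\psi_j(z)\|_1\le1$, and summing a geometric series gives $\sum_j\|\psi_j(z)\|_1\le2$.

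Put $W_j=\sum_t\|\psi_j(z^t)\|_1$, and let $P_0,\E_0$ refer to the system $f=0$. The numbers $\E_0W_j/(2N)$ sum to at most one. Increase them to a probability vector and apply \eqref{smooth}. This gives admissible weights with
\begin{equation}\label{W}
\E_0W_j\le6\alpha_jN .
\end{equation}

\emph{The hard systems.} Fix $j\ge1$ and set $\eta=4\rho q_j/\sqrt{nd}$. If $\eta>2^{1-s}\beta q_j^s$, then $\rho>2^{-s-1}\bar b_j$, and \eqref{conv} holds. Assume otherwise. For $u\in\{\pm1\}^n$ and $v\in\{0,\pm1\}^d$, define
\[
f_{u,v}(z)=\eta\,uv'\psi_j(z).
\]
Its Jacobian at the origin is $(\eta/q_j)uv'$, which has norm $4\rho\|v\|/\sqrt d$. Its remainder satisfies
\[
|r_i(z)|\le(\eta/q_j)\|z\|_1\,\mathbb I\{\|z\|_1>q_j/2\}\le2^{s-1}\eta q_j^{-s}\|z\|_1^s\le\beta\|z\|_1^s,
\]
so $f_{u,v}\in\F(s,\beta)$. If $\|v\|^2\ge d/3$, the Jacobian has norm greater than $2\rho$. In that case the event $\{\|\hat\Theta\|\le\rho\}$ has probability at most $\delta$ under $f_{u,v}$, and at least $1-\delta$ under $P_0$.

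\emph{The cost of estimation.} Lemma~\ref{lem:cube}, applied to the systems $f_{\one,v}$, gives
\begin{equation}\label{est}
\rho\ge\frac{\sigma d}{12q_j\sqrt N}.
\end{equation}

\emph{The cost of scale selection.} Under $f_{u,\one}$, the observation $x^t/\sigma$ equals $\lambda_tu$ plus standard Gaussian noise, where $\lambda_t=(\eta/\sigma)\one'\psi_j(z^t)$. Let $T=48\alpha_jN\eta^2/\sigma^2$ and
\[
\mathcal A=\Big\{\|\hat\Theta\|\le\rho,\ \sum_t\lambda_t^2\le T\Big\}.
\]
Since $\sum_t\lambda_t^2\le\eta^2W_j/\sigma^2$, Markov's inequality and \eqref{W} give $P_0(\mathcal A)\ge3/4$.

Modify the run as follows. Stop it before any experiment that would make $\sum_t\lambda_t^2$ exceed $T$. Whether or not it was stopped, append one artificial observation of the same form, with its coefficient chosen to make the sum exactly $T$. The event $\mathcal A$ is determined by the modified run, including the internal randomness, and its probability is unchanged under each system.

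Let $X=\sum_t\lambda_tx^t/\sigma$, summed over the modified run. Each coefficient is determined before the corresponding observation, so $\E_0\exp(a'X-\|a\|^2T/2)=1$ for every $a\in\R^n$. Thus $X\sim\mathcal N(0,TI_n)$ under $P_0$.

Let $\bar P$ be the law of the modified run when $u$ is uniform. Its likelihood ratio with respect to $P_0$ is $\prod_ie^{-T/2}\cosh X_i$. Since $\log\cosh x\ge\max\{0,x^2/2-x^4/12\}$,
\[
\KL(P_0\|\bar P)\le n\min\{T/2,\ T^2/4\}.
\]
On the other hand, $\bar P(\mathcal A)\le\delta$, so \eqref{kl} gives $\KL(P_0\|\bar P)\ge\frac34L-\log2\ge L/3$. Hence $nT\ge\frac23\max\{L,\sqrt{nL}\}\ge\kappa/3$, which is equivalent to $\rho\ge\tau_j/48$. Since $\eps_j\le\sigma d/(q_j\sqrt N)+\tau_j$, this and \eqref{est} prove \eqref{conv}.

\emph{Fixed designs.} Now $W=W_j$ is deterministic. Let $S$ consist of the $\lfloor d/2\rfloor\ge d/3$ coordinates $k$ with the smallest values of $\sum_t|\e_k'\psi_j(z^t)|$. Each of these values is at most $2W/d$. Let $\Gamma$ be the principal submatrix of $\sum_t\psi_j(z^t)\psi_j(z^t)'$ indexed by $S$. It is symmetric with absolute row sums at most $2W/d$, so $\|\Gamma\|\le2W/d$.

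Take $u$ uniform, and take $v$ with uniform signs on $S$ and zeros elsewhere. Let $\Lambda$ be the likelihood ratio of this mixture with respect to $P_0$, and put $a=\eta^2/\sigma^2$. With $(\tilde u,\tilde v)$ an independent copy of $(u,v)$,
\[
\E_0\Lambda^2=\E e^{a(u'\tilde u)Z}\le\E e^{na^2Z^2/2},\qquad Z=v_S'\Gamma\tilde v_S .
\]
The variable $Z$ is $2W^2/d$ sub-Gaussian, because $\|\Gamma v_S\|^2\le2W^2/d$. Suppose that $4na^2W^2\le d$. Introducing an independent standard Gaussian variable as in Lemma~\ref{lem:gram} then gives
\[
\E_0\Lambda^2\le(1-2na^2W^2/d)^{-1/2}\le\sqrt2 .
\]
By the Cauchy--Schwarz inequality, the mixture gives the event $\{\|\hat\Theta\|>\rho\}$ probability at most $(\sqrt2\,\delta)^{1/2}<1-\delta$. This is a contradiction. Therefore $4na^2W^2>d$, and \eqref{W} yields
\[
\rho^2\ge\frac{\sigma^2d\sqrt{nd}}{192\,q_j^2\alpha_jN}.
\]
This proves \eqref{conv} with $\kappa+\sqrt{nd}$ in place of $\kappa$.

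\emph{Proof of \eqref{conv2}.} Let $j\ge1$ be the smallest index with $\bar b_j\le\eps_j+\tau_j$. It exists because $\bar b_J\le\eps_J$. Then $\bar b_{j-1}\ge\eps_{j-1}+\tau_{j-1}$, by minimality if $j>1$ and by assumption if $j=1$. The minimum in \eqref{conv2} is therefore at most $2\bar b_{j-1}=2^s\bar b_j$. Now apply \eqref{conv} at index $j$.
\end{proof}

The two theorems determine the cost of not knowing the size of the nonlinearity.

\begin{corollary}\label{price}
Let $J\ge2$, $s\in[2,M+1]$ and $N\ge6400\,dJM$. Put
\[
\zeta=\sigma\sqrt{\frac{d+J\kappa}{nN}},\qquad
\zeta_{\mathrm{fix}}=\sigma\sqrt{\frac{d+J\kappa+J\sqrt{nd}}{nN}},\qquad
\mathcal I=\big[\zeta c^{-s},\ 2^{sJ}\zeta c^{-s}\big].
\]
With uniform weights, Algorithm~\ref{alg:main} has accuracy
\[
C_s\sqrt{nd}\;\beta^{1/s}\zeta^{1-1/s}
\]
on $\F(s,\beta)$ for every $\beta\in\mathcal I$. Conversely, under $\mathcal N(0,\sigma^2I_n)$ noise, for every algorithm there is a $\beta\in\mathcal I$ at which its accuracy is no better than $C_s^{-1}\sqrt{nd}\,\beta^{1/s}\zeta^{1-1/s}$. For every fixed design, there is a $\beta\in\mathcal I$ at which it is no better than $C_s^{-1}\sqrt{nd}\,\beta^{1/s}\zeta_{\mathrm{fix}}^{1-1/s}$.
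\end{corollary}

\begin{proof}
With uniform weights, $\eps_j+\tau_j\le2\sqrt{nd}\,\zeta/q_j$. Use \eqref{main} at the index with $q_j\le(\zeta/\beta)^{1/s}<2q_j$.

For the converse, the weights of Theorem~\ref{lower} satisfy $\alpha_j\le2/J$ for some $j\le\lceil J/2\rceil$. Apply \eqref{conv} at this index with $\beta=\zeta q_j^{-s}$, or with $\beta=\zeta_{\mathrm{fix}}q_j^{-s}$ for a fixed design. Both values lie in $\mathcal I$, since $1\le\zeta_{\mathrm{fix}}/\zeta\le\sqrt{1+J}\le2^{s\lfloor J/2\rfloor}$.
\end{proof}

Finally, we give one parameter choice that depends only on $N$. Take $J=\lceil\log_2N\rceil$ and $M=\lceil\log^2N\rceil$. Obtain the weights from \eqref{smooth}, where $\tilde\alpha$ has
\begin{itemize}
\item mass $1/4$ spread uniformly over $\{1,\dots,J\}$;
\item mass $1/4$ at each of the indices $1$ and $\lceil\log_2\log N\rceil$;
\item mass $2^{-s-1}$ at the index $\lceil(\log_2N)/(2s)\rceil$, for each integer $s\ge2$.
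\end{itemize}

\begin{corollary}\label{rates}
Fix $f$, $\sigma$, $c$ and $\delta$, and let $N\to\infty$. With this choice, the error of Algorithm~\ref{alg:main} is bounded, with probability at least $1-\delta$, by a deterministic quantity that is
\begin{enumerate}
\item[(a)] $o(N^{-1/4})$ for every twice continuously differentiable $f$;
\item[(b)] $O((\log N/N)^{(s-1)/(2s)})$ if $f\in\F(s,\beta)$, and $O(N^{-(s-1)/(2s)})$ if in addition $s$ is an integer;
\item[(c)] $O(\log N/\sqrt N)$ if $f$ is real analytic on a neighborhood of $\{\|z\|_1\le c\}$;
\item[(d)] $O(1/\sqrt N)$ if $f$ is a polynomial.
\end{enumerate}
Under Gaussian noise, the logarithms cannot be removed. For fixed $\beta$, no algorithm improves the order of the first rate in (b) uniformly over $f\in\F(s,\beta)$ and $s$ in an interval $[s_1,s_2]$ with $2\le s_1<s_2$. No algorithm improves the order in (c) uniformly over the entire functions whose components are bounded by $\beta$ on $\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|_1\le1\}$.
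\end{corollary}

\begin{proof}
The condition on $N$ in Theorem~\ref{upper} holds for large $N$, as does $s\le M+1$. Constants in this proof may depend on the fixed quantities. Let $F$ denote a component of $t\mapsto f(t\e_k)$.

(a) Each $F$ differs from its quadratic Taylor polynomial by at most $t^2\omega(|t|)$, where $\omega$ is bounded and nondecreasing on $[0,c]$ and $\omega(0+)=0$. The rule $D_j$ is exact on quadratics, since it is exact on affine functions and annihilates even ones. Thus
\[
b_j\le Cq_j\sum_{i\ge1}|a_i|\,i^2\,\omega\big(\min\{c,\pi iq_j/2\}\big)=o(q_j)\qquad\text{as }q_j\to0,
\]
by dominated convergence, uniformly in $J$ and $M$. Fix an integer $a\ge0$ and take $j=\lceil(\log_2N)/4\rceil-a$. Then $\alpha_j\ge2^{-a}/24$, so the bound \eqref{oracle} is at most $(C2^{-a/2}+o(1))N^{-1/4}$, with $C$ independent of $a$. Since $a$ is arbitrary, (a) follows.

(b) Use \eqref{main} with $q_j$ of order $(\log N/N)^{1/(2s)}$ and $\alpha_j\ge1/(12J)$. For integer $s$, use $j=\lceil(\log_2N)/(2s)\rceil$, where $\alpha_j\ge2^{-s}/6$.

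(c) A function analytic on $[-c,c]$ has a Chebyshev expansion $F(t)=\sum_mF_m\mathsf T_m(t/c)$ with $|F_m|\le C\varrho^{-m}$ for some $\varrho>1$ \cite[Thm.~8.1]{trefethen}. We have $|\mathsf T_m|\le1$ on $[-1,1]$ and $|\mathsf T_m'(0)|\le m$. By Lemma~\ref{lem:rule}(a), for $i\le J$,
\[
|D_iF-F'(0)|\le\sum_{m>m_i}C\varrho^{-m}\Big(\frac{\mu_0}{q_i}+\frac mc\Big)\le CN\varrho^{-m_i/2}.
\]
Take $j=\lceil\log_2\log N\rceil+a$, where the integer $a\ge0$ satisfies $2^a\log\varrho\ge4$. For large $N$, this gives $b_j=O(1/N)$ and $\alpha_j\ge2^{-a}/12$. Now use \eqref{oracle}.

(d) Fix $j\ge1$ with $2^j\ge\deg f$. For large $N$, we have $b_j=0$ and $\alpha_j\ge2^{-j}/6$. Again use \eqref{oracle}.

For the first lower bound, the radii $(\log N/N)^{1/(2s)}$, $s\in[s_1,s_2]$, include at least $C^{-1}\log N$ of the $q_j$. For one of these indices, the weight from Theorem~\ref{lower} is at most $C/\log N$. At the corresponding $s$, both $\bar b_j$ and $\tau_j$ are at least $C^{-1}(\log N/N)^{(s-1)/(2s)}$, and \eqref{conv} applies.

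For the second, take $f_v(z)=\eta\one\sin(v'z/q)$ with $\eta^2=\sigma^2d/(16nN)$ and $1/q=\log(\beta/\eta)$, which is positive for large $N$. On the stated region, each component is bounded by $\eta e^{1/q}=\beta$. By Lemma~\ref{lem:cube}, no algorithm has accuracy $\sigma d\log(\beta/\eta)/(16\sqrt N)$ on these systems.
\end{proof}

\begin{remark}\textbf{Interpretation of Theorems \ref{upper} and \ref{lower}.}

\textbf{Comparison with the earlier bound:} Let $q\in[q_J,c)$ be any radius that one would use in \cite{xin}, and choose $j$ with $q_j\le q<2q_j$. Place half of the mass of $\tilde\alpha$ at $j$. Since $\kappa\le\frac32(d+L)$, we have $\tau_j\le3\eps_j$. Hence \eqref{main} with $s=2$ is at most
\[
C\Big(\frac\sigma q\sqrt{\frac{d(d+L)}N}+\sqrt{nd}\,\beta q\Big).
\]
Up to a constant, this is \eqref{old} without the factor $\log(1+4d/q^2)$. The other half of the mass protects against a poor guess of $q$. Regularization does not change this comparison. The regularized bound in \cite{xin} is at least $1/\sqrt2$ times \eqref{old} when its penalty is at most $Nq^2/d$, and at least $\frac23\|\Theta\|$ otherwise.

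\textbf{Cost of unknown nonlinearity:} If $\beta$ were known, all of the mass could be placed at the best scale, and the sample size for a given accuracy would be proportional to $d+L$. By Corollary~\ref{price}, uncertainty about $\beta$ over a range of ratio $2^{sJ}$ replaces this quantity by
\[
d+J(\sqrt{nL}+L).
\]
At fixed confidence, the cost is thus a constant factor as long as $J\le d/\sqrt n$. When $p\le n$, a fixed design instead pays a factor of order $J$. This includes running the design of \cite{xin} at several radii and choosing among them by cross-validation or by Lepski's method.

\textbf{Scope:} The rate in Corollary~\ref{rates}(a) holds for each fixed system. It is not uniform over $\F(2,\beta)$, where Theorem~\ref{lower} forces the order $N^{-1/4}$. Compared with \cite{xin}, the algorithm needs an upper bound $\sigma$ on the noise level and sequential experiments. Its minimum sample size is also larger, by a factor of order $JM$.
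\end{remark}

\section{Examples}\label{sec:ex}

We evaluate the results analytically on the two systems simulated in \cite{xin}; no simulations are reported here. Both have $n=2$, $p=1$ and Gaussian noise. When $2d$ divides $N$, the unregularized estimator of \cite{xin} is a central difference along each axis. Each entry of its estimate of $G$ is then Gaussian with variance $d\sigma^2/(Nq^2)$.

\subsection{System with analytic nonlinearity}
The discretized pendulum is
\[
f(x,u)=\begin{bmatrix}x_1+0.05x_2\\-0.49\sin x_1+x_2+0.05u\end{bmatrix}.
\]
The central difference has bias $0.49(1-\sin(q)/q)$ in entry $(2,1)$, which is of order $q^2$ for $q\le\sqrt3$. No preset choice of $q$ therefore gives that estimator an error of smaller order than $N^{-1/3}$. Algorithm~\ref{alg:main} attains $O(\log N/\sqrt N)$ by Corollary~\ref{rates}(c).

\subsection{System with polynomial nonlinearity}
The second system has remainder $r(x,u)=[\,x_1^3+x_2^5\ \ \ x_1x_2\,]'$. The central difference has bias $q^2$ in entry $(1,1)$, so it is again limited to order $N^{-1/3}$. With the same parameters as for the pendulum, Algorithm~\ref{alg:main} attains $O(1/\sqrt N)$ by Corollary~\ref{rates}(d). In both examples, the gain could not have come from a sharper analysis of that estimator.

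\section{Conclusion and future work}\label{sec:con}

A linearized model can be learned without knowing the size or the smoothness of the nonlinearity, at rates that approach $N^{-1/2}$ for smooth systems. Matching bounds show that each candidate scale adds a term of order $\sqrt{nL}+L$ to the factor $d+L$ in the sample size. Our numerical constants are large and have not been optimized. In addition, each level of the test solves up to $d^{\lceil L\rceil}$ small eigenvalue problems, a count that is polynomial in $d$ for fixed $\delta$. We do not know whether the same bound can be attained in time polynomial in both $d$ and $L$. Extensions to inexact resets and to the constrained initializations of \cite{xin2} also remain open.

\end{document}
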